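# Event-Based Boundary Control of 2×2 Linear Hyperbolic PDEs with Reflection Gain Below One from Logarithmically Many Output Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design periodic event-triggered control (PETC) and self-triggered control (STC) for $2\times2$ linear hyperbolic PDEs with anti-collocated sensing and actuation, without measuring the output continuously. The model is assumed exact, and the reflection coefficients satisfy $0<|\rho q|<1$. Let $\tau$ be the round-trip time, and fix a rate $0<\omega<\omega_*=\tau^{-1}\ln(1/|\rho q|)$. The open-loop spectrum determines an explicit ratio $\theta_*>1$. For every $\theta\in(1,\theta_*)$ and every nonresonant clock period, both designs give global exponential decay at rate $\omega$ in $L^2$. Up to time $t$ they use at most $\log_\theta t+O(1)$ short-time averages of the output and $O(\ln t)$ input updates. Conversely, suppose that some open-loop mode decays more slowly than $e^{-\omega t}$. Then, for almost every clock period, any controller that attains this rate on a ball of initial states from such samples needs at least $(1-o(1))\log_{\theta_*}t$ of them. This holds even if the controller is nonlinear and chooses its sampling times adaptively. The designs apply to the linearized Saint-Venant model at every subcritical uniform flow with a reflecting gate.

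## 1 Introduction

Canals, pipelines and roads are modeled by hyperbolic PDEs whose sensors and actuators sit at the ends of a long domain. In such installations every measurement and every actuator movement has a cost. This paper determines how few measurements are enough for exponential stabilization.

### 1.1 Boundary control of hyperbolic PDEs

Lyapunov methods for these systems are presented in [5]. Backstepping controllers and observers for $2\times2$ systems with arbitrary in-domain coupling were introduced in [21], and the controller was extended to quasilinear systems in [7]. Backstepping also converts the plant into a difference equation with a distributed delay [3]. In that form the product $\rho q$ of the reflection coefficients governs the high frequencies, and $|\rho q|<1$ appears as the condition for delay-robust design [2].

### 1.2 Event-based and sampled-data control of linear coupled hyperbolic systems

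Event-triggered and sampled-data backstepping with state feedback were developed in [10] and [8], and an observer was added in [9]. Somathilake, Rathnayake and Diagne [18] obtained observer-based PETC and STC with exponential convergence in $L^2$. Their theorems assume $|\rho q|\le1/2$ and feed a PDE observer with the output at all times. Their PETC needs a small period, and their STC needs a known pointwise bound on the initial observer error.

Later work strengthened convergence to exponential stability [16] and lengthened the dwell-times by a performance barrier [17]. The latter keeps both $|\rho q|\le 1/2$ and the continuous measurement. Semilinear plants are treated in [19]. The abstract observer-based theory of [4] concerns bounded input and output operators and leaves the sampling of the output aside.

Sampled outputs have been studied with bounded gaps between samples. Logemann [14] characterizes the well-posed systems that admit a finite-dimensional periodic sampled-data stabilizer, and [1] constructs sampled-data observers. With bounded gaps, the number of samples grows at least linearly in time.

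### 1.3 Contributions

We improve the PETC and STC theorems of [18] by replacing the continuous measurement with logarithmically many scalar readings, and we find the best constant in front of the logarithm. Assume $0<|\rho q|<1$ and $0<\omega<\omega_*$. Let $\nu(\mu)$ count the open-loop characteristic roots with real part greater than $\mu$. When $\nu(-\omega)\ge1$, the critical ratio $\theta_*$ is the solution of
$$\int_{-\omega_*}^{\infty}\bigl(1-\theta_*^{-\nu(\mu)}\bigr)\,d\mu=\omega_*-\omega .$$

* **Sufficiency (Theorems 1 and 2).** Reading times that grow like $\theta^k$, with any $1<\theta<\theta_*$, give decay at rate $\omega$ with $O(\ln t)$ input updates. The clock period may be any number outside finitely many arithmetic progressions. No bound on the initial state is needed.
* **Necessity (Theorem 3).** If $\nu(-\omega)\geq1$, then for almost every clock period no ratio above $\theta_*$ is possible. This holds along every trajectory starting inside the ball on which the rate is guaranteed. With held inputs, some trajectory also needs at least $c\ln t$ updates.

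Our controllers are different from those of [18]. They vary with time and rely on an exact model. Steering finitely many modes by held inputs is a classical idea; see [14, 22], and [13] for nonresonant periods. Our threshold is in the spirit of the performance barrier [15]. The lower bound starts from the standard indistinguishability argument of information-based complexity [20]. To our knowledge, the logarithmic law and its constant are new.

***Organization of the paper:*** Section 2 states the problem and reduces it to a scalar equation. Sections 3 and 4 give the two designs, and Section 5 gives the lower bound. Section 6 contains applications and Section 7 concludes.

***Notation:*** $\|\cdot\|$ is the $L^2$ norm, $*$ is convolution in time, and $\delta_t$ is the unit mass at $t$. The positive constants $c,C,B$ may change from line to line. They may depend on the plant and the design parameters, but not on time. In Sections 2–4 they do not depend on the initial state either.

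## 2 Preliminaries and problem formulation

The state $z=(u,v)^T$ satisfies, for $x\in[0,\ell]$ and $t\ge0$,
$$\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v,\qquad \partial_tv=\lambda_2(x)\partial_xv+c_2(x)u,\tag{1}$$
$$u(0,t)=qv(0,t),\qquad v(\ell,t)=\rho u(\ell,t)+U(t).\tag{2}$$
Here $\lambda_i\in C^1([0,\ell])$ are positive and $c_i\in C^0([0,\ell])$. For $z^0\in L^2((0,\ell);\mathbb R^2)$ and $U\in L^2_{\rm loc}$, there is a unique solution $z\in C^0([0,\infty);L^2)$, and the output $y(t)=v(0,t)$ is in $L^2_{\rm loc}$.

**Assumption 1.** $0<|\rho q|<1$.

Set
$$\phi_i(x)=\int_0^x\frac{d\xi}{\lambda_i(\xi)},\quad \tau_i=\phi_i(\ell),\quad \tau=\tau_1+\tau_2,\quad \omega_*=\frac1\tau\ln\frac1{|\rho q|}.$$

Fix a clock period $h>0$ and a number $\kappa\in(0,1)$, which may be arbitrarily small. The nonnegative multiples of $h$ are called *ticks*. Point values of $y$ are undefined for $L^2$ data, so a *reading* at a tick $t\ge h$ is the average
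$$(Ay)(t)=\frac1{\kappa h}\int_{t-\kappa h}^ty(s)\,ds .$$

**Definition 1.** A *sampled controller* is a deterministic rule that acts as follows at each tick $t$. From the earlier readings, it decides whether to take the reading at $t$. From all readings taken so far, it then chooses $U\in L^2(t,t+h)$. We write $N(t)$ for the number of readings taken in $[0,t]$. The controller *achieves the rate* $\omega$ if, for some $M$, we have $\|z(t)\|\le Me^{-\omega t}$ for all $t\geq0$ and all $\|z^0\|\le1$.

### 2.1 Reduction to a scalar equation

We use the following result of [21, 7]. Since $q\ne0$, there is a Volterra transformation of the second kind $z\mapsto(\alpha,\beta)$, with continuous kernels and boundedly invertible on $L^2$, under which
$$\partial_t\alpha=-\lambda_1\partial_x\alpha,\qquad\partial_t\beta=\lambda_2\partial_x\beta,\qquad\alpha(0,t)=q\beta(0,t),\qquad\beta(0,t)=y(t).$$
Inserting the inverse transformation into (2), as in [18, Section 2.1], gives
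$$\beta(\ell,t)=\rho\alpha(\ell,t)+U(t)-\int_0^\ell(N^\alpha\alpha+N^\beta\beta)\,dx\tag{3}$$
with continuous functions $N^\alpha,N^\beta$.

Extend $y$ by $y(-\phi_1(x))=\alpha(x,0)/q$, and by zero for $t<-\tau_1$. Put $U=0$ for $t<0$. Then $\alpha(x,t)=qy(t-\phi_1(x))$ and $\beta(x,t)=y(t+\phi_2(x))$. With $J=(-\tau_1,\tau_2)$ and $\|y\|_t:=\|y\|_{L^2(t+J)}$, we obtain
$$c\|z(t)\|\le\|y\|_t\le C\|z(t)\|,\qquad |(Ay)(t)|\le C\sup_{t-\kappa h\le s\le t}\|y\|_s.\tag{4}$$
Moreover, for a bounded function $K$ on $(0,\tau)$,
$$y(t)-\rho q\,y(t-\tau)+\int_0^\tau K(s)y(t-s)\,ds=F(t)+U(t-\tau_2),\tag{5}$$
where $F$ vanishes outside $J$. For $t>\tau_2$ this is (3). On $J$ it defines $F=y+K*y$, another invertible Volterra transformation. Hence $z^0\mapsto F$ is an isomorphism onto $L^2(J)$.

Let $R$ be the causal convolution inverse of $\delta_0-\rho q\delta_\tau+K$. Then
$$y=R*F+R*U(\cdot-\tau_2).\tag{6}$$
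We call $R*F$ the *free output* and its averages the *free readings*.

### 2.2 Slow modes and the critical ratio

The transfer function from $U$ to $y$ is $e^{-s\tau_2}/\Delta(s)$, where
$$\Delta=\Delta_0+\widehat K,\qquad\Delta_0(s)=1-\rho qe^{-s\tau},\qquad \widehat K(s)=\int_0^\tau K(t)e^{-st}dt.$$
On a half-plane $\operatorname{Re}s\ge-\bar\omega$ with $\bar\omega<\omega_*$, the function $|\Delta_0|$ is bounded below and $\widehat K\to0$ at infinity. So $\Delta$ has finitely many roots there.

List the roots in $\operatorname{Re}s>-\omega_*$, with multiplicity, as $\zeta_1,\zeta_2,\dots$. Order them by decreasing real part, and break ties by decreasing imaginary part. The list may be empty, finite or infinite. Put
$$\mu_j=\operatorname{Re}\zeta_j,\qquad\nu(\mu)=\#\{j:\mu_j>\mu\},\qquad\Psi(\theta)=\int_{-\omega_*}^\infty\bigl(1-\theta^{-\nu(\mu)}\bigr)d\mu .$$
For $\omega\in(0,\omega_*)$ define
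$$\theta_*=\sup\{\theta\geq1:\Psi(\theta)<\omega_*-\omega\}.\tag{7}$$
The function $\Psi$ is continuous and $\Psi(1)=0$, so $\theta_*>1$. If the list is nonempty, $\Psi$ increases strictly to $\mu_1+\omega_*$. Thus $\theta_*<\infty$ exactly when $\nu(-\omega)\ge1$.

Let $\psi_j(t)=t^{p_j}e^{\zeta_jt}$, where $p_j=\#\{i<j:\zeta_i=\zeta_j\}$, and let $E_n=\operatorname{span}(\psi_1,\dots,\psi_n)$. This space is translation invariant, and its elements solve the homogeneous equation (5) on $\mathbb R$. By equivalence of norms, $\|f\|_{t'}\le C\|f\|_t$ for $f\in E_n$ when $|t-t'|$ is bounded.

Set $D_n(t_1,\dots,t_n)=\det[\psi_j(t_i)]$. For $t_1\ge\dots\ge t_n\ge0$, the rearrangement inequality gives
$$|D_n(t_1,\dots,t_n)|\le C(1+t_1)^B\exp\sum_{j\le n}\mu_jt_j.\tag{8}$$
Each minor of order $n-1$ obeys the same bound, with $\mu_1,\dots,\mu_{n-1}$ paired with its own times in decreasing order.

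Both the upper and the lower bound will lead to the linear form
$$\Lambda_b(t_1,\dots,t_n)=\sum_{j<n}(\mu_j-\mu_{j+1})t_j+(\mu_n+b)t_n,\qquad -\mu_n<b\le\omega_* .$$
Its coefficients are nonnegative. Since $\nu=j$ on $[\mu_{j+1},\mu_j)$,
$$\Lambda_b(\theta^{-1},\dots,\theta^{-n})=\mu_1+b-\int_{-b}^\infty\bigl(1-\theta^{-\min(\nu(\mu),n)}\bigr)d\mu.\tag{9}$$

The next lemma is the usual spectral splitting for delay equations (cf. [12]), in the form that we need.

**Lemma 1.** *Let $\bar\omega\in(0,\omega_*)$ be such that no root has real part $-\bar\omega$, and let $n=\nu(-\bar\omega)$. Then*
$$R=R_0+p\mathbf 1_{[0,\infty)}+r,\qquad R_0=\sum_{m\ge0}(\rho q)^m\delta_{m\tau},\qquad e^{\bar\omega t}r\in L^2(0,\infty).$$
*Here $p\in E_n$, and its polynomial factor at each root has the largest degree allowed in $E_n$. For $G\in L^2$ supported in $[a-L,a+L]$, define its slow part $\Pi G=\int p(\cdot-s)G(s)ds\in E_n$. Then*
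$$\|R*G-\Pi G\|_t\le C_Le^{-\bar\omega(t-a)}\|G\|\qquad(t\ge a).\tag{10}$$

**Proof.** Let $p(t)$ be the sum of the residues of $e^{st}/\Delta(s)$ in $\operatorname{Re}s>-\bar\omega$. The order of each pole equals the multiplicity of the root, which gives the claim on degrees. The Laplace transform $\widehat p$ is the sum of the corresponding principal parts of $1/\Delta$. Hence
$$1/\Delta-1/\Delta_0-\widehat p=-\widehat K/(\Delta\Delta_0)-\widehat p$$
is holomorphic on $\operatorname{Re}s\ge-\bar\omega$ and bounded there by $C(|\widehat K(s)|+(1+|s|)^{-1})$. It therefore lies in the Hardy space $H^2$ of that half-plane, and the Paley–Wiener theorem gives $r$.

For (10), only boundedly many terms of $R_0*G$ meet $t+J$, and each has a factor of size at most $Ce^{-\omega_*(t-a)}$. The Cauchy–Schwarz inequality bounds $r*G$. Finally, $(p\mathbf 1_{[0,\infty)})*G-\Pi G$ vanishes after time $a+L$ and is bounded by $C_L\|G\|$ on $[a-\tau_1,a+L]$. ∎

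## 3 Periodic event-triggered control (PETC)

Choose
$$\omega\in(0,\omega_*),\qquad\theta\in(1,\theta_*),\qquad\bar\omega\in(\omega+\Psi(\theta),\omega_*),\qquad\sigma\ge0,\tag{11}$$
with no root of real part $-\bar\omega$, and let $n=\nu(-\bar\omega)$. If $n=0$, then (10) shows that $U=0$ achieves the rate $\omega$ without any reading. We therefore assume $n\ge1$.

**Assumption 2 (nonresonance).** We have $hw\notin2\pi i\mathbb Z$ for each nonzero $w$ of the form $\zeta_j$, $\kappa\zeta_j$, or $(\zeta_{i_1}+\dots+\zeta_{i_n})-(\zeta_{j_1}+\dots+\zeta_{j_n})$. All indices lie in $\{1,\dots,n\}$, and repetitions are allowed.

This excludes at most finitely many arithmetic progressions. In particular, it holds for all small $h$ and for arbitrarily large $h$.

The design uses two objects constructed in Section 3.1. The first is an input pulse $\mathcal P[a,d]$ that starts at the tick $a$ and cancels a given slow part $d\in E_n$. The second is a sequence of reading times $s_1<s_2<\cdots$.

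At $s_k$ the controller subtracts the known effect of its past inputs from the reading. By (6), it obtains
$$Y_k=(Ay)(s_k)-A\bigl(R*U(\cdot-\tau_2)\bigr)(s_k)=A(R*F)(s_k).$$
For $k\ge n$, let $f_k\in E_n$ be the solution of
$$(Af_k)(s_i)=Y_i,\qquad k-n<i\le k.\tag{12}$$
This is an estimate of $\Pi F$. The *current estimate* is $\hat f^{\,t}=f_k$ for $t\in[s_k,s_{k+1})$, $k\geq n$, and $\hat f^{\,t}=0$ for $t<s_n$.

The controller also stores a *held estimate* $\bar f$, initially zero. At an *event* $a$ it adds $\mathcal P[a,\hat f^{\,a}-\bar f]$ to the input and then resets $\bar f$ to $\hat f^{\,a}$. The input is the sum of these pulses. We write $\bar f^{\,t}$ for the value held after any event at $t$.

**Definition 2.** Under PETC, a tick $t\ge h$ is an event if and only if
$$\Gamma(t):=\|\hat f^{\,t}-\bar f^{\,t-h}\|_t-\sigma e^{-\omega t}\|\hat f^{\,t}\|_0>0 .$$

Evaluating $\Gamma$ is a computation in dimension $n$ and requires no further reading.

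### 3.1 Design of the pulses and selection of the reading times

**Lemma 2.** *Let Assumption 2 hold.*

*(a) The operator $A$ is a bijection of $E_n$, and $\|f\|_t\le C\max_{[t,t+1]}|Af|$ for $f\in E_n$.*

*(b) For each tick $a$ and each $d\in E_n$, there is a unique input $\mathcal P[a,d]$, constant between ticks and zero outside $[a,a+nh)$, such that $\Pi\bigl(\mathcal P[a,d](\cdot-\tau_2)\bigr)=-d$. It satisfies $|\mathcal P[a,d]|\le C\|d\|_a$.*

**Proof.** Averaging over a window of length $l$ multiplies the leading coefficient at a root $\zeta$ by $(1-e^{-\zeta l})/(\zeta l)$, read as $1$ if $\zeta=0$. This factor is nonzero for $l=\kappa h$ and for $l=h$. Thus $A$ is triangular on $E_n$ with nonzero diagonal. It commutes with translations, and (a) follows.

The slow part produced by the input $\mathbf 1_{[0,h)}$ is $p_0=\int_0^hp(\cdot-\tau_2-s)ds$. It again has the largest degree at each root. The shift $f\mapsto f(\cdot-h)$ has one Jordan block for each distinct root, and the eigenvalues $e^{-\zeta h}$ are distinct. So $p_0$ is a cyclic vector, and the functions $p_0(\cdot-ih)$, $0\le i<n$, form a basis of $E_n$. This proves (b) for $a=0$. Translation gives the general case. ∎

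The reading times are chosen greedily, in the manner of Leja interpolation points.

**Lemma 3.** *Under Assumption 2, there are an integer $L\geq1$ and ticks $s_1<s_2<\cdots$, independent of the initial state, such that*
$$0\le s_k-\frac{hL\theta^k}{\theta-1}\le hL\qquad(k\ge1),\tag{13}$$
$$|D_n(s_k,\dots,s_{k-n+1})|\ge c\exp\sum_{j\le n}\mu_js_{k+1-j}\qquad(k\ge n).\tag{14}$$

**Proof.** Consider the exponential polynomials of degree at most $n^2$ whose exponents are sums of $n$ of the roots $\zeta_1,\dots,\zeta_n$. Let $L$ be the dimension of this space. Distinct exponents $w$ give distinct numbers $e^{wh}$, so a nonzero element cannot vanish at $L$ consecutive ticks.

A product of $n$ nonzero elements of $E_n$ is a nonzero element of this space. By compactness of the unit sphere of $E_n$ and by translation, there is $c>0$ with the following property. Given a tick $a$ and at most $n$ nonzero functions $g_m\in E_n$, one of the ticks $t\in\{a,\dots,a+(L-1)h\}$ satisfies
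$$|g_m(t)|\ge c\|g_m\|_a\quad\text{for all }m.\tag{15}$$

Define $\tilde\psi_m$ and $\tilde D_m$ like $\psi_m$ and $D_m$, but from the reversed list $\zeta_n,\dots,\zeta_1$. Put $\tilde D_0=1$, and note that $|\tilde D_n|=|D_n|$. If $g\in\operatorname{span}(\tilde\psi_1,\dots,\tilde\psi_m)$ has coefficient $b$ on $\tilde\psi_m$, then $g(a+\cdot)$ has coefficient $be^{\zeta_{n+1-m}a}$. Hence $\|g\|_a\ge c|b|e^{\mu_{n+1-m}a}$.

Given $s_1,\dots,s_{k-1}$, let $s_k$ be a tick satisfying (15) for $a=h\lceil L\theta^k/(\theta-1)\rceil$ and
$$g_m(t)=\tilde D_m(t,s_{k-1},\dots,s_{k-m+1}),\qquad1\le m\le\min(k,n).$$
The coefficient of $\tilde\psi_m$ in $g_m$ is $\pm\tilde D_{m-1}(s_{k-1},\dots,s_{k-m+1})$, which is nonzero by induction. Therefore
$$|\tilde D_m(s_k,\dots,s_{k-m+1})|\ge ce^{\mu_{n+1-m}s_k}\,|\tilde D_{m-1}(s_{k-1},\dots,s_{k-m+1})| .$$
Using this $n$ times gives (14). Consecutive values of $a$ differ by at least $Lh$, so the $s_k$ increase. The bound (13) holds by construction. ∎

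By Lemmas 2 and 3, problem (12) has a unique solution. Since $E_n$ is closed under conjugation and $p$ is real, uniqueness shows that all estimates and pulses are real.

### 3.2 Convergence of the closed-loop system under PETC

**Lemma 4.** *Let $f=\Pi F$. For all $t\ge0$,*
$$\|\hat f^{\,t}-f\|_t\le Ce^{-\omega t}\|F\|,\qquad\|\hat f^{\,t}\|_0\le C\|F\| .$$

**Proof.** For $t<s_n$, this follows from the boundedness of $\Pi$. Let $k\ge n$, $t_j=s_{k+1-j}$ and $g=A(f_k-f)\in E_n$. By (4), (10) and (12),
$$|g(t_i)|=|A(R*F-f)(t_i)|\le Ce^{-\bar\omega t_i}\|F\|.\tag{16}$$
Lagrange's formula reads
$$g(t)=\sum_{i=1}^n\pm\, g(t_i)\,\frac{D_n(t,t_1,\dots,t_{i-1},t_{i+1},\dots,t_n)}{D_n(t_1,\dots,t_n)} .$$

Let $t\ge t_1$, and bound each numerator together with its factor $g(t_i)$ by (8) and (16). The resulting exponent pairs the nonincreasing numbers $\mu_1,\dots,\mu_n,-\bar\omega$ with a permutation of $t,t_1,\dots,t_n$. It is largest for the identity permutation. Dividing by (14), we get
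$$|g(t)|\le C(1+t)^B\exp\bigl(\mu_1t-\Lambda_{\bar\omega}(t_1,\dots,t_n)\bigr)\|F\|.\tag{17}$$

Put $\Phi=\Lambda_{\bar\omega}(\theta^{-1},\dots,\theta^{-n})>0$. By (13), $\Lambda_{\bar\omega}(t_1,\dots,t_n)=\Phi s_{k+1}+O(1)$. By (9) and (11),
$$\Phi\ge\mu_1+\bar\omega-\Psi(\theta)>\mu_1+\omega .$$
So for $s_k\le t\le s_{k+1}+1$, the exponent in (17) is at most $-\omega t-cs_{k+1}+C$. The term $-cs_{k+1}$ absorbs the polynomial factor, and Lemma 2(a) gives the first estimate.

For the second, apply Cramer's rule to the coefficients of $g$. The same rearrangement, now with $\mu_1,\dots,\mu_{n-1},-\bar\omega$, bounds them by
$$C(1+t_1)^Be^{-(\mu_n+\bar\omega)t_n}\|F\| .$$
This is at most $C\|F\|$, because $\mu_n+\bar\omega>0$ and $t_1\le Ct_n$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, with parameters as in (11). For every $z^0\in L^2((0,\ell);\mathbb R^2)$, the PETC closed loop has a unique solution $z\in C^0([0,\infty);L^2)$. For all $t\ge0$,*
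$$\|z(t)\|+|U(t)|\le Ce^{-\omega t}\|z^0\|,\qquad N(t)\le\log_\theta\Bigl(1+\frac{(\theta-1)t}h\Bigr).$$
*The input is constant between ticks and has at most $(n+1)N(t)$ jumps in $[0,t]$.*

**Proof.** The input on each clock interval is determined by the past. So the solution is constructed uniquely, one interval at a time. The bound on $N$ follows from (13).

No event occurs before $s_n$. After an event, $\Gamma\le0$ until the next reading. Hence there is at most one event per reading, and each event contributes at most $n+1$ jumps.

Definition 2 ensures that
$$\|\hat f^{\,t}-\bar f^{\,t}\|_t\le\sigma e^{-\omega t}\|\hat f^{\,t}\|_0\quad\text{at every tick }t.\tag{18}$$
Together with Lemma 4, this yields
$$\|f-\bar f^{\,t}\|_t\le Ce^{-\omega t}\|F\|\tag{19}$$
at ticks. Since $\bar f^{\,t}$ is constant between ticks, (19) extends to all $t\ge0$.

At an event $a$, the increment $d_a=\bar f^{\,a}-\bar f^{\,a-h}$ therefore satisfies $\|d_a\|_a\le Ce^{-\omega a}\|F\|$. At most $n$ pulses overlap, so Lemma 2(b) gives the bound on $U$.

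Let $G_a=\mathcal P[a,d_a](\cdot-\tau_2)$. Events later than $t$ do not affect $y$ on $t+J$, and $\sum_{a\le t}\Pi G_a=-\bar f^{\,t}$. Thus, on $t+J$,
$$y=(f-\bar f^{\,t})+(R*F-\Pi F)+\sum_{a\le t}(R*G_a-\Pi G_a).$$
By (10) and (19),
$$\|y\|_t\le C\Bigl(e^{-\omega t}+\sum_{a\le t}e^{-\bar\omega(t-a)}e^{-\omega a}\Bigr)\|F\|\le Ce^{-\omega t}\|F\|,$$
because the events are distinct ticks and $\bar\omega>\omega$. The result follows from (4). ∎

**Remark 1.** The readings enter the proof only through (16). If they carry errors bounded by $\epsilon e^{-\bar\omega t}$, the estimate holds with $\|z^0\|+\epsilon$ in place of $\|z^0\|$.

## 4 Self-triggered control (STC)

The STC uses the same readings, estimates and pulses. At each reading it computes a waiting time, so no triggering function is evaluated afterwards. Let $\varrho$ be the norm of $d/dt$ on $(E_n,\|\cdot\|_0)$, and write $\ln^+x=\ln\max(x,1)$.

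**Definition 3.** At $s_k$, $k\ge n$, let $d=f_k-\bar f^{\,s_k-h}$. Put $W_k=\infty$ if $d=0$, and otherwise
$$W_k=h\left\lfloor\frac1{h(\varrho+\omega)}\ln^+\frac{\sigma e^{-\omega s_k}\|f_k\|_0}{\|d\|_{s_k}}\right\rfloor .$$
The events are those times $s_k+W_k$ that are smaller than $s_{k+1}$.

**Theorem 2.** *Under Assumptions 1 and 2, with parameters as in (11), all conclusions of Theorem 1 hold for the STC closed loop.*

**Proof.** Events are ticks, and there is at most one per reading. It remains to check (18).

Translation by $s$ acts on $E_n$ as $e^{s\,d/dt}$, so $\|d\|_t\le e^{\varrho(t-s_k)}\|d\|_{s_k}$ for $t\ge s_k$. For $s_k\le t<\min(s_k+W_k,s_{k+1})$, the definition of $W_k$ then gives $\|d\|_t\le\sigma e^{-\omega t}\|f_k\|_0$. On the rest of $[s_k,s_{k+1})$, and before $s_n$, the left side of (18) is zero. The proof of Theorem 1 now applies unchanged. ∎

## 5 The minimal number of readings

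We now show that $\theta_*$ cannot be exceeded. The reason is that short waves circulating between the boundaries can hide the slow modes from the sensor.

### 5.1 Initial states with prescribed readings

**Lemma 5.** *There is a set $\mathcal H\subset(0,\infty)$ of full measure, depending only on the plant and on $\kappa$, such that each $h\in\mathcal H$ has the following properties. In (a) and (c), $n\geq 1$ is any integer for which $\zeta_n$ exists.*

*(a) Assumption 2 holds.*

*(b) The numbers $jh$ and $jh-\tau_2$ for integers $j\ne0$, and $(j+\kappa)h$ for all integers $j$, have distance at least $c(1+|j|)^{-2}$ from $\tau\mathbb Z$.*

*(c) There are $c,B>0$ such that all ticks $t_1>\dots>t_n>0$ satisfy*
$$|D_n(t_1,\dots,t_n)|\ge c(1+t_1)^{-B}\exp\sum_{j\le n}\mu_jt_j .$$

The proof is in Appendix A.

**Lemma 6.** *Let $h\in\mathcal H$ and $\varepsilon>0$. There is $C$ with the following property. For every tick $T>0$ and all numbers $\xi_t$ indexed by the ticks $t\in(0,T]$, some $F\in L^2(J)$ has free readings $A(R*F)(t)=\xi_t$ at these ticks and satisfies*
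$$\|F\|\le Ce^{\varepsilon T}\max_te^{\omega_*t}|\xi_t| .$$

**Proof.** Apply Lemma 1 with some $\bar\omega>\omega_*-\varepsilon/3$. The map $\Pi:H^1_0(J)\to E_n$ is onto. Indeed, a functional vanishing on its range vanishes on $p(\cdot-s)$ for $s\in J$, and hence for all $s$ by analyticity. These translates span $E_n$, by the degree property of $p$. Fix a linear right inverse $\Pi^\dagger$.

Write each $s\ge0$ as $s=x(s)+m(s)\tau$, with $x(s)\in[-\tau_1,\tau_2)$ and $m(s)$ a nonnegative integer. Then $|\rho q|^{m(s)}$ is comparable to $e^{-\omega_*s}$. For $Z\in H_0^1(J)$, extended by zero,
$$(R_0*Z)(s)=(\rho q)^{m(s)}Z(x(s)).$$

Let $\eta=c_0e^{-4\varepsilon T/3}$, with $c_0>0$ small and independent of $T$. For each tick $t\in(0,T]$, let $Z_t$ be the tent function of height $1$ and half-width $\eta$ centered at $x(t)$. By Lemma 5(b), for small $c_0$:

* $Z_t$ is supported in $J$;
* $Z_t(x(s))=0$ for every other tick $s\in(0,T]$;
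* $Z_t(x(s-\kappa h))=0$ for every tick $s\in(0,T]$.

Put $\tilde Z_t=Z_t-\Pi^\dagger\Pi Z_t$, so that $\Pi\tilde Z_t=0$. Since $\|Z_t\|\le C\eta^{1/2}$, the correction has $H^1$ norm at most $C\eta^{1/2}$. We claim that
$$(R*\tilde Z_t)(s)=(\rho q)^{m(s)}Z_t(x(s))+O(\eta^{1/2}e^{-\bar\omega s})\qquad(s\ge0).\tag{20}$$
The convolution of $R_0$ with the correction has the size of the error term. So does $r*\tilde Z_t$, by the Cauchy–Schwarz inequality. The term $(p\mathbf 1_{[0,\infty)})*\tilde Z_t$ is zero for $s\ge\tau_2$ and $O(\eta^{1/2})$ before. This proves (20).

Let $F_t=\tilde Z_t'$. Then $\|F_t\|\le C\eta^{-1/2}$, and
$$\kappa h\,A(R*F_t)(s)=(R*\tilde Z_t)(s)-(R*\tilde Z_t)(s-\kappa h).$$
Consider the matrix with entries $\kappa h(\rho q)^{-m(s)}A(R*F_t)(s)$, indexed by the ticks $s,t\in(0,T]$. By (20), each entry differs from that of the identity by at most
$$C\eta^{1/2}e^{\varepsilon T/3}=Cc_0^{1/2}e^{-\varepsilon T/3}.$$
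The matrix has order $T/h$. So for small $c_0$ it has an inverse of norm at most $2$ in the maximum norm.

The required $F$ is therefore a combination of the $F_t$ with coefficients at most $C\max_te^{\omega_*t}|\xi_t|$. Since $(T/h)\eta^{-1/2}\le Ce^{\varepsilon T}$, the bound follows. ∎

### 5.2 Lower bounds for arbitrary sampled controllers

**Theorem 3.** *Let Assumption 1 hold, let $h\in\mathcal H$, and let $\omega\in(0,\omega_*)$ satisfy $\nu(-\omega)\ge1$. Consider any sampled controller that achieves the rate $\omega$.*

*(i) For every initial state with $\|z^0\|<1$,*
$$\liminf_{t\to\infty}\frac{N(t)}{\ln t}\ge\frac1{\ln\theta_*}.$$

*(ii) If its inputs are piecewise constant, then for some $\|z^0\|<1$ and some $c>0$, the input has at least $c\ln t$ jumps in $[0,t]$ for all large $t$.*

**Proof.** *Step 1: indistinguishable states.* Fix $\|z^0\|<1$, and let $\mathcal S$ be the set of reading times along its trajectory. Let $T>0$ be a tick. Suppose that the free readings of $F\ne0$ vanish on $\mathcal S\cap(0,T)$.

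Add to $z^0$ the state corresponding to $F$, scaled to have norm $1-\|z^0\|$. By (6) and induction over the ticks, the two runs take the same readings before $T$ and use the same input on $[0,T)$. On $[0,T]$ their difference is thus a free solution bounded by $2Me^{-\omega t}$. By (4),
$$|A(R*F)(T)|\le Ce^{-\omega T}\|F\|,\tag{21}$$
with $C$ independent of $T$ and $F$. Taking real and imaginary parts extends (21) to complex $F$. The statement remains true if $\mathcal S$ is enlarged.

*Step 2: a recursion for the reading times.* Fix $\theta>\theta_*$, so that $\Psi(\theta)>\omega_*-\omega$. By (9) and monotone convergence, there are $n\geq1$ and $\varepsilon>0$ such that
$$\Lambda_{\omega_*}(\theta^{-1},\dots,\theta^{-n})<\mu_1+\omega-2\varepsilon.\tag{22}$$
If the list of roots is finite, take $n$ to be its length.

Add the ticks $h,\dots,nh$ to $\mathcal S$, and write its elements as $s_1<s_2<\cdots$. Let $k\ge n$ and $t_j=s_{k+1-j}$. Let $T=s_{k+1}$, or any tick after $s_k$ if $s_k$ is the last element. Define
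$$g(t)=D_n(t,t_1,\dots,t_{n-1}),\qquad S=\sum_{j<n}\mu_jt_j .$$
The function $g\in E_n$ vanishes at $t_1,\dots,t_{n-1}$. By (8), its coefficients are at most $C(1+T)^Be^S$, and
$$e^{\omega_*s}|g(s)|\le C(1+T)^Be^{S+(\mu_n+\omega_*)t_n}\qquad(0\le s\le t_n).$$

By Lemma 5(a) and the proof of Lemma 2(a), $A$ is invertible on $E_n$. The function $A^{-1}g$ solves the homogeneous equation. Cut off before $-\tau_1$, it is therefore the free output of some $F_1\in L^2(J)$ with $\|F_1\|\le C(1+T)^Be^S$.

Lemma 6 gives $F_2$ whose free readings equal $-g(s)$ at the points $s\le t_n$ of $\mathcal S$, and zero at all other ticks in $(0,T]$. The free readings of $F=F_1+F_2$ then vanish at $s_1,\dots,s_k$ and equal $g(T)$ at $T$. Moreover,
$$\|F\|\le C(1+T)^Be^{\varepsilon T+S+(\mu_n+\omega_*)t_n}.$$
By Lemma 5(c),
$$|g(T)|\ge c(1+T)^{-B}\exp\Bigl(\mu_1T+\sum_{j<n}\mu_{j+1}t_j\Bigr).$$
Insert both bounds into (21) and take logarithms. This gives
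$$(\mu_1+\omega-2\varepsilon)\,T\le\Lambda_{\omega_*}(s_k,\dots,s_{k-n+1})+C.\tag{23}$$

Since (23) fails for large $T$, the set $\mathcal S$ has no last element. So (23) holds with $T=s_{k+1}$ for all $k\ge n$. The coefficients of $\Lambda_{\omega_*}$ are nonnegative. Hence (22) and induction give $s_k\le C'\theta^k$ for a sufficiently large $C'$. Thus $N(t)\ge\log_\theta t-C$, and letting $\theta\downarrow\theta_*$ proves (i).

*Step 3: input jumps.* Choose an integer $\Theta\ge2$ and $\varepsilon>0$ with $(\mu_1+\omega-\varepsilon)\Theta>\mu_1+\omega_*$. Put $T_j=h\Theta^j$ for $j\geq1$.

Start from the free output whose readings are $e^{\zeta_1t}$. Use Lemma 6 to cancel them at all ticks in $(0,T_j]$, leaving the reading at $T_{j+1}$ unchanged. The resulting state has norm at most $Ce^{\varepsilon T_{j+1}+(\mu_1+\omega_*)T_j}$.

Take its real or imaginary part, whichever has the larger reading in modulus at $T_{j+1}$, and scale it to a state $w_j$ of norm $2^{-j-1}$. The free reading of $w_j$ at $T_{j+1}$, multiplied by $e^{\omega T_{j+1}}$, has modulus at least
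$$c\,2^{-j}\exp\bigl([(\mu_1+\omega-\varepsilon)\Theta-\mu_1-\omega_*]T_j\bigr),$$
which tends to infinity.

Let $z_j$ and $z_j+w_j$ lie in the unit ball. Their runs have the same input on $[0,T_j+h)$. For $j$ at least some $j_0$, independent of $z_j$, they cannot have the same input on $[0,T_{j+1})$. Otherwise the free solution from $w_j$ would be bounded by $2Me^{-\omega t}$ up to $T_{j+1}$, contradicting the last estimate. So one of the two inputs jumps in $(T_j,T_{j+1})$. Let $z_{j+1}$ be the corresponding initial state.

Starting from $z_{j_0}=0$, these states converge to some $z^0$ with $\|z^0\|\le1/2$. The free readings of $z^0-z_{j+1}$ vanish at all ticks in $(0,T_{j+1}]$, so these two states produce the same input up to $T_{j+1}$. The input from $z^0$ therefore jumps in every interval $(T_j,T_{j+1})$ with $j\ge j_0$. This proves (ii). ∎

Combining Theorem 3 with Theorems 1 and 2 gives the exact constant.

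**Corollary 1.** *Under the hypotheses of Theorem 3 on the plant, $h$ and $\omega$, fix any $\|z^0\|<1$. Then*
$$\inf\ \limsup_{t\to\infty}\frac{N(t)}{\ln t}=\frac1{\ln\theta_*},$$
*where the infimum is over all sampled controllers that achieve the rate $\omega$. The PETC and STC designs approach it as $\theta\uparrow\theta_*$.*

**Remark 2.** Rates above $\omega_*$ are excluded for every $h$ by the classical compactness obstruction (cf. [11]). Take an orthonormal sequence $F_j$ whose free readings vanish at all ticks up to $m\tau$. Convolution with $R-R_0$ is compact on bounded intervals, so $\|R*F_j\|_{m\tau}\to|\rho q|^m$. The comparison in Step 1 then gives $|\rho q|^m\le Ce^{-\omega m\tau}$ for all $m$. Hence $\omega\le\omega_*$.

## 6 Boundary control of shallow water waves and an explicit example

### 6.1 The Saint-Venant equations

Consider the canal of [18], with constant inflow upstream and a sluice gate downstream. Its uniform equilibrium has depth $H>H_\ell$ and velocity $0<V<\sqrt{gH}$, where $H_\ell$ is the level beyond the gate. The friction coefficient is $C_f\ge0$.

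By [18, Appendix A], the linearization has the form (1)–(2), with
$$\lambda_{1,2}=\sqrt{gH}\pm V,\qquad q=-\frac{\lambda_2}{\lambda_1},\qquad\rho=\frac{a-\lambda_1}{a+\lambda_2}\,e^{-(\gamma_1/\lambda_1+\gamma_2/\lambda_2)\ell},$$
$$a=\frac{HV}{2(H-H_\ell)},\qquad\gamma_{1,2}=\frac{C_fV}H\Bigl(1\mp\frac V{2\sqrt{gH}}\Bigr)\ge0 .$$
Since $a>0$ and $0<\lambda_2<\lambda_1$, we have $\lambda_2|a-\lambda_1|<\lambda_1(a+\lambda_2)$. Hence $|\rho q|<1$. Theorems 1 and 2 therefore apply to the linearization of every such canal with $a\ne\lambda_1$, that is, with a reflecting gate.

For the data simulated in [18], $|\rho q|\approx0.48$. Halving the friction and the bed slope gives $|\rho q|\approx0.61$. This case is covered here but violates the assumption of [17, 18].

### 6.2 An unstable plant with an explicit critical ratio

Take $\lambda_1=\lambda_2=\ell=1$, $\rho q=e^{-2\omega_*}$, $\mu>0$, and
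$$c_1(x)=\frac{2(\mu+\omega_*)}\rho\,e^{-2\omega_*(1-x)},\qquad c_2=0 .$$
Integration along characteristics gives $K(s)=-(\mu+\omega_*)e^{-\omega_*s}$, and so
$$\Delta(s)=\Delta_0(s)\,\frac{s-\mu}{s+\omega_*}.$$
The only root to the right of $-\omega_*$ is $\mu$. By (7),
$$\theta_*=\frac{\mu+\omega_*}{\mu+\omega}.$$
For $\omega_*=0.3$ and $\mu=\omega=0.1$, the critical schedule takes one reading each time $t$ doubles.

This example also shows that Theorem 3 cannot hold for every $h$. Let $h=\tau=2$. For $t>1$, the free output satisfies
$$y(t)-\rho q\,y(t-2)=(\mu+\omega_*)\int_Je^{\mu(t-s)}F(s)\,ds .$$
The two readings at $t=2$ and $t=4$ thus determine $\Pi F$ exactly. One pulse cancels it, and (10) then gives every rate below $\omega_*$.

## 7 Concluding remarks

For $2\times2$ linear hyperbolic systems with $0<|\rho q|<1$ and a nonresonant clock, PETC and STC attain any rate below $\omega_*$ with logarithmically many readings and input updates. When an open-loop mode is slower than the target, and for almost every clock period, the best constant for the readings is $1/\ln\theta_*$. Adaptive sampling does not lower it.

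These results assume an exact linear model. The gaps between readings grow without bound, and we claim no robustness to persistent disturbances or model errors. The borderline cases $\theta=\theta_*$ and $\omega=\omega_*$, and the best constant for the input updates, are not settled here.

## Appendix A. Proof of Lemma 5

It suffices to consider $h$ in a compact interval $I\subset(0,\infty)$. Property (a) excludes a countable set.

For (b), let $|a|\ge\min(\kappa,1-\kappa)$ and $b\in\mathbb R$. The set of $h\in I$ with $\operatorname{dist}(ah-b,\tau\mathbb Z)<\epsilon$ has measure at most $C\epsilon$. Take $\epsilon=(1+|j|)^{-2}$ and apply the Borel–Cantelli lemma. Then remove the countably many $h$ at which one of the distances is zero.

For (c), fix $n$ and integers $m=m_1>\dots>m_n\ge1$. Put $P=\sum_{j\le n}p_j$, and $w_\pi=\sum_j\zeta_jm_{\pi(j)}$ for each permutation $\pi$. Then
$$Q(h):=h^{-P}e^{-hw_{\rm id}}D_n(hm_1,\dots,hm_n)=\sum_\pi\operatorname{sgn}\pi\prod_jm_{\pi(j)}^{p_j}\;e^{h(w_\pi-w_{\rm id})}.$$
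Call $\pi$ *trivial* if it permutes only indices with equal roots. The trivial permutations contribute a constant $Q_0$. It is a product of Vandermonde determinants of distinct integers, so $|Q_0|\ge1$. Let $k$ be the number of nontrivial permutations. If $k=0$, there is nothing more to prove.

For any real-linear form $l$ on $\mathbb C$, summation by parts gives
$$l(w_{\rm id}-w_\pi)=\sum_{j<n}\bigl(l(\zeta_j)-l(\zeta_{j+1})\bigr)\sum_{i\le j}(m_i-m_{\pi(i)}).$$
Each inner sum is a nonnegative integer, and it vanishes only if $\pi$ preserves $\{1,\dots,j\}$. Taking $l=\operatorname{Re}$ gives $\operatorname{Re}(w_\pi-w_{\rm id})\le0$. Therefore
$$|Q^{(i)}(h)|\le Cm^{P+k+1}\qquad(h\in I,\ 0\le i\le k+1).\tag{24}$$

For small $\epsilon>0$, the form $l=\operatorname{Re}+\epsilon\operatorname{Im}$ decreases strictly along the distinct roots among $\zeta_1,\dots,\zeta_n$. Thus $|w_\pi-w_{\rm id}|\ge c$ for every nontrivial $\pi$, uniformly in the integers $m_i$.

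Apply to $Q$ the operator $\prod_\pi(d/dh-w_\pi+w_{\rm id})$, where the product runs over the nontrivial permutations. The result is the constant $Q_0\prod_\pi(w_{\rm id}-w_\pi)$, whose modulus is at least $c$. The coefficients of this operator are $O(m^k)$. Hence
$$\max_{0\le i\le k}|Q^{(i)}(h)|\ge cm^{-k}\qquad(h\in I).\tag{25}$$

By (24) and (25), $I$ splits into $O(m^{P+2k+1})$ intervals with the following property. On each of them, the real or imaginary part of one derivative $Q^{(i)}$, $0\le i\le k$, has modulus at least $cm^{-k}$ throughout.

We use the one-dimensional sublevel estimate (see [6]). If a real function satisfies $|g^{(i)}|\ge a>0$ on an interval, with $i\ge1$, then the set $\{|g|\le\epsilon\}$ has measure at most $C_i(\epsilon/a)^{1/i}$ in that interval. Let $B>k$. For large $m$, the intervals with $i=0$ do not meet $\{|Q|\le m^{-B}\}$, and so
$$\bigl|\{h\in I:|Q(h)|\le m^{-B}\}\bigr|\le Cm^{P+2k+1-(B-k)/k}.$$

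There are at most $m^{n-1}$ tuples with $m_1=m$. For $B$ large, these measures are therefore summable over all tuples. By the Borel–Cantelli lemma, almost every $h\in I$ satisfies $|Q(h)|>m^{-B}$ for all but finitely many tuples. Each $Q$ is analytic and, by (25), not identically zero. Removing the countably many zeros of all these functions gives (c). Finally, intersect the resulting sets over $n$. ∎
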